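\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\para}[1]{\paragraph*{#1.}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Hull}{\mathcal H}
\newcommand{\Plant}{\mathcal P}
\newcommand{\Lang}{\mathcal L}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\WT}{W_{\mathrm T}}
\newcommand{\WM}{W_{\mathrm M}}

\title{Two-sided one-clock synthesis problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider timed B\"uchi--Landweber games in which the winning sets of \emph{both} players are specified by nondeterministic one-clock automata. When only one set is specified, synthesis is known to be undecidable. Call a set \emph{persistent} if it is a finite union of intersections of a one-clock co-B\"uchi language with an untimed $\omega$-regular one.

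Our main result concerns complementary winning sets, one persistent and the other a one-clock B\"uchi language. Strategy and controller synthesis are then decidable for both players, and \textsc{ExpTime}-complete with constants in unary. The proof rests on a convex-hull variant of the subset construction. It also shows that disjoint one-clock languages of finite words are always separable by a deterministic timed automaton, unless both automata use both non-strict lower and non-strict upper bounds.

Without persistence, finite memory need not suffice: we give two complementary one-clock B\"uchi conditions for which the player who does not control time has a winning strategy but no controller. This refutes a recent claim.
\end{abstract}

\section{Introduction}

Nondeterministic timed automata (NTA) are a standard formalism for real-time specifications. Their emptiness problem is decidable, but they can be neither determinised nor complemented, and their universality problem is undecidable~\cite{AD94}. With a single clock (NTA$_1$), universality over finite words becomes decidable~\cite{OW04}, while determinisability remains undecidable~\cite{CLP22}.

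Deterministic timed automata (DTA) behave much better. In particular, games with DTA winning conditions reduce to finite games and can be solved~\cite{MPS95,DM02}. This raises the question of how much nondeterminism a specification may contain if synthesis is to stay decidable.

\para{Timed games and separability}
In the timed version of B\"uchi--Landweber games~\cite{BL69} introduced in~\cite{CLP20}, Timer plays letters and delays, and Monitor answers with letters. As NTA cannot be complemented, it matters which player \emph{owns} the specification. Lasota, Lehaut, Parreaux and Pi\'orkowski~\cite{LLPP26} obtain eight problems by choosing the owner, the player who is to win, and whether a strategy or a finite-memory controller is sought. They prove all eight undecidable for one clock, in one case with the help of restricted $\varepsilon$-transitions.

These games were motivated by \emph{deterministic separability}: given two disjoint NTA languages, is there a DTA language that contains one and avoids the other? This is decidable when the number of clocks of the separator is fixed~\cite{CLP20}. The unrestricted problem is left open in~\cite{CLP20,LLPP26}, and the latter paper singles out its one-clock case.

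\para{Contribution}
We consider the situation that the eight problems leave out: each player owns a one-clock specification. Our main result (Theorem~\ref{thm:games}) is that all the synthesis problems become decidable when the two specifications are complementary and one of them is \emph{persistent}. No bound on the resources of controllers is assumed. Persistent sets include one-clock reachability, safety and co-B\"uchi languages, and all untimed $\omega$-regular ones. They also include Timer's winning set in the repeated-reachability reduction of~\cite{LLPP26}, so persistence alone does not give decidability. If the two sets are merely disjoint, we still compute a player, and a strategy with which that player avoids the opponent's set. The theorem holds on top of any deterministic timed plant, and thus includes games with DTA conditions.

The main tool is a subset construction that replaces the set of clock values in each location, piece by piece, with its convex hull. This adds many spurious runs. We show that no other one-clock automaton can expose them, except by using an exact integer distance between two timestamps.

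This has a direct consequence for separability (Theorem~\ref{thm:finite}). Over finite words, disjoint NTA$_1$ languages are always separable on the words with no two timestamps at a positive integer distance. They are separable outright if one of the automata is \emph{semi-open}, meaning that it has no non-strict upper bounds or no non-strict lower bounds. For such pairs separability is just disjointness. Over infinite words the same holds if one language is persistent (Theorem~\ref{thm:infinite}). We do not decide exact separability for arbitrary pairs of NTA$_1$.

Finally, we show that persistence is needed for separation, determinisation and finite memory (Theorem~\ref{thm:counter}). Section~2 of~\cite{LLPP26} states that Monitor has a controller whenever it wins a game in which it owns an NTA$_1$ condition. Our example contradicts this statement. The undecidability results of that paper do not depend on it.

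\para{Related work}
A language of finite data words is deterministic if both it and its complement are recognised by register automata without guessing~\cite{KLT21}. Theorem~\ref{thm:infinite}(3) is a one-clock counterpart over infinite words, under persistence. Such a statement fails as soon as one of the automata has two clocks~\cite[Examples~2.1 and~2.2]{CLP20}. Merging clock values into intervals was used for MITL in~\cite{BEG13}, and deterministic over-approximations of NTA are studied in~\cite{BSJK15}. Our contribution to this idea is the correctness statement, Lemma~\ref{lem:reglue}. We also borrow breakpoints from~\cite{MH84}, bounded counting of accepting visits from~\cite{KV05}, and the capacity argument of~\cite{BDGGG19}.

\para{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:hull} presents the hull construction, which is applied to languages in Section~\ref{sec:sep} and to games in Section~\ref{sec:games}. Section~\ref{sec:counter} contains the counterexample.

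\section{Two-sided synthesis problems}\label{sec:prelim}

We keep the conventions of~\cite{LLPP26}. A \emph{timed word} is a finite or infinite sequence $(a_1,t_1)(a_2,t_2)\cdots$ of letters with rational timestamps $0=t_0\le t_1\le t_2\le\cdots$. Time need not diverge. The \emph{delays} are $\tau_i=t_i-t_{i-1}$, and the \emph{phase} of $t_i$ is its fractional part $\fr(t_i)$. A word is in \emph{general position} if no two of $t_0,t_1,\ldots$ differ by a positive integer.

\para{Timed automata}
An NTA has finitely many locations, some initial and some accepting, and finitely many clocks, initially zero. A transition reads a letter, checks a guard and resets some clocks. Guards are conjunctions of constraints $x\bowtie c$ with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. There are no $\varepsilon$-transitions. A finite run accepts if it ends in an accepting location. An infinite run is \emph{B\"uchi} accepting if it visits accepting locations infinitely often, and \emph{co-B\"uchi} accepting if it eventually stays in them. A DTA has one initial location, and its guards for each location and letter partition the valuations. Over infinite words, DTA use parity acceptance.

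An automaton is \emph{right-open} if it uses only $<,\ge,>$, and \emph{left-open} if it uses only $<,\le,>$. In either case it is \emph{semi-open}.

A clock value above the largest relevant constant may be replaced by a symbol $\top$. Two valuations are \emph{region equivalent} if the same clocks are $\top$ and the remaining clocks agree on their integer parts, on which fractional parts are zero, and on the order of fractional parts. This equivalence is a bisimulation when delays are hidden~\cite{AD94}. Hence every finite or infinite path of the region graph from an initial node is followed by some timed word.

\para{Plants}
A \emph{plant} is a DTA $\Plant$ without an acceptance condition. The \emph{trace} $\tr(w)$ of a timed word $w$ is the sequence of transitions that $\Plant$ takes on it. A one-clock automaton \emph{over $\Plant$} has the transitions of $\Plant$ as its letters, and processes $w$ by reading $\tr(w)$ with the timestamps of $w$. Over the \emph{trivial} plant, with one location and no clocks, these are the ordinary NTA$_1$ and the trace is the untiming. All automata in a statement are over the same plant.

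\begin{definition}
A language of infinite timed words is \emph{persistent} if it is given as
\[
\bigcup_{h=1}^{r}\bigl(\tr^{-1}(R_h)\cap\Lang(\C_h)\bigr),
\]
where each $R_h$ is given by an untimed B\"uchi automaton and each $\C_h$ is a one-clock co-B\"uchi automaton. A pair of languages is \emph{admissible} if they are disjoint, one is persistent, and the other is given by a one-clock B\"uchi automaton.
\end{definition}

We call a language semi-open if the one-clock automata that present it are. Every DTA language is persistent over a suitable plant. A plant can also detect divergence of time, so our results apply equally when Zeno words are discarded or awarded to Monitor.

\para{Timed games}
In round $i$, Timer picks a letter $a_i\in\mathrm T$ and a delay $\tau_i$, and Monitor then picks a letter $b_i\in\mathrm M$. The play is the resulting infinite timed word over $\mathrm T\times\mathrm M$. A \emph{strategy} selects the next move from the history. A \emph{controller} for Monitor is a DTA over $\mathrm T$ whose transitions output letters of $\mathrm M$. A controller for Timer is a finite automaton without clocks that has an initial move, reads letters of $\mathrm M$, and outputs pairs $(a,\tau)$. It thus uses finitely many delays.

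\begin{definition}
A \emph{two-sided game} is given by disjoint sets of plays $\WT$ and $\WM$, the winning sets of Timer and Monitor. It is \emph{complete} if every play lies in one of them.
\end{definition}

For a given player, \emph{reactive synthesis} asks for a strategy all of whose plays lie in that player's set, and \emph{Church synthesis} asks for such a controller. In a complete game the choice of owner is immaterial, so the eight problems of~\cite{LLPP26} become four. Completeness is a promise on the input, which our algorithms do not check.

\para{Summary of results}
Table~\ref{tab} compares the one-sided and the complete two-sided settings.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Specified winning sets & Synthesis problems & Controllers suffice for Monitor\\
\hline
one set & undecidable~\cite{LLPP26} & no\\
both, one of them persistent & decidable (Thm.~\ref{thm:games}) & yes (Thm.~\ref{thm:games})\\
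both, B\"uchi acceptance & left open & no (Thm.~\ref{thm:counter})\\
\hline
\end{tabular}
\caption{One-clock games. One case in the first row uses restricted $\varepsilon$-transitions.}\label{tab}
\end{table}

\section{The hull automaton}\label{sec:hull}

Fix a plant $\Plant$ with $k$ clocks and a one-clock automaton $\C$ over it with $n$ locations. Let $m\ge1$ bound the constants of both. Their clock values above $m$ are written $\top$. To allow restarts later on, we let $\C$ read with each letter a \emph{command} from a finite set, and we fix a function that maps each set of locations to a command.

\para{The idea of the construction}
Suppose that $\C$ can be in one location with clock values $0.2$ and $0.8$, and that we add the spurious value $0.5$. Let another one-clock automaton run alongside, with clock value $u$. If $\fr(u)>0.5$, the pair $(u,0.5)$ is region equivalent to $(u,0.2)$. If $\fr(u)<0.5$, it is equivalent to $(u,0.8)$. In both cases nothing new is reachable in the product. The remaining case $\fr(u)=0.5$ matters only if a later letter arrives exactly when both values are integers.

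\para{The construction}
Consider a timed word. Let $F_i$ consist of $0$ and the fractional parts of those clocks of $\Plant$ that are at most $m$ after step $i$. Removing from the real interval $[0,m]$ all numbers with fractional part in $F_i$ leaves at most $(k+1)m$ open intervals, the \emph{cells} at step $i$.

We define sets $S_i^-\subseteq S_i$ of configurations $(\ell,v)$ of $\C$, with $v\in[0,m]\cup\{\top\}$. A location is \emph{occupied} after step $i$ if it occurs in $S_i$. The command for step $i$ is the one assigned to the set of locations occupied after step $i-1$.
\begin{itemize}
\item $S_0^-$ is the set of initial configurations. For $i>0$, the set $S_i^-$ contains the successors of $S_{i-1}$ under the $i$th delay, plant transition and command.
\item A \emph{slice} at $\ell$ is a nonempty set $\{v\in c\mid(\ell,v)\in S_i^-\}$, where $c$ is a cell. Its \emph{ends} are its infimum and supremum. The set $Z_i$ consists of $F_i$ and the fractional parts of the ends of all slices.
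\item $S_i$ is $S_i^-$ together with all $(\ell,v)$ such that $\fr(v)\notin Z_i$ and $v$ lies strictly between the ends of a slice at $\ell$.
\end{itemize}
Every run of $\C$ on the word, under these commands, is in $S_i$ after step $i$. We call
\[
\Phi_i=\{\fr(t_i-z)\mid z\in Z_i\}
\]
the set of \emph{tracked phases}. Its size is at most $K=(k+1)(2nm+1)$.

A set of configurations is \emph{$Z$-uniform} if, for each location, membership is constant on every subinterval of $[0,m]$ that contains no number with fractional part in $Z$.

\begin{lemma}\label{lem:shape}
The following hold at every step $i$.
\begin{enumerate}
\item $S_i$ is $Z_i$-uniform.
\item $\fr(t_i)\in\Phi_i$, and $\Phi_i\subseteq\Phi_{i-1}\cup\{\fr(t_i)\}$ if $i>0$.
\item Every phase in $\Phi_i$ is the phase of some $t_j$ with $j\le i$ and $t_i-t_j\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\fbox{\textbf{1.}} An interval avoiding the fractional parts in $Z_i$ lies in one cell and contains no end of a slice. So it either lies between the ends of a given slice and is filled, or lies outside them.

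\fbox{\textbf{2.}} The first claim says that $0\in Z_i$. Let $Z'=\{0\}\cup\{\fr(z+\tau_i)\mid z\in Z_{i-1}\}$. Guards compare only with integers, so $S_i^-$ is $Z'$-uniform by item~1. Also $F_i\subseteq Z'$. Hence $Z_i\subseteq Z'$.

\fbox{\textbf{3.}} This is clear for phases that come from $F_i$. Call $v$ a \emph{border} of a set of configurations if, for some location, $v$ is a boundary point of the closure of the set of numerical values at that location. An end of a slice with fractional part outside $F_i$ is a border of $S_i^-$.

Passing from $S_i^-$ to $S_i$ adds to each closure finitely many closed intervals whose ends already belong to it. This creates no new border. Near a non-integer point, the values at a location of $S_i^-$ form a finite union of value sets of $S_{i-1}$, shifted by $\tau_i$. So every non-integer border of $S_i^-$ is a border of $S_{i-1}$ plus $\tau_i$. By induction, every border of $S_i^-$ equals $c+t_i-t_j$ for some $c\in\mathbb N$ and $j\le i$. Borders are at most $m$, and the claim follows.
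\end{proof}

\para{Implementation by a DTA}
The \emph{hull automaton} $\Hull$ has $K$ clocks. Each tracked phase has one \emph{active} clock, reset at the last timestamp with that phase. By Lemma~\ref{lem:shape}(3), the active clocks are at most $m$ after step $i$, and their fractional parts form $Z_i$. A location of $\Hull$ records which clocks are active and their region. It also records the configuration of $\Plant$ and the set $S_i$, both described relative to these fractional parts. By Lemma~\ref{lem:shape}(1), this information is finite. Apart from the location of $\Plant$, it takes polynomially many bits in $k,n,m$.

The guards leaving a location are the same for all letters. One guard says that the delay exceeds $m$, which is measured by the clock reset in the previous step. After such a \emph{long} step only the current phase is tracked. Each other guard says that the delay is at most $m$, and fixes for every active clock its integer part and whether it is an integer. The guard thus locates all shifted points of $Z_{i-1}$ relative to the integers. Together with the letter, it determines the transition of $\Plant$ and the next description.

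By Lemma~\ref{lem:shape}(2), it remains to reset one clock: that of the current phase if there is one, and otherwise a clock that is not needed any more. In a long step any clock will do. The location determines which guards can be met by some delay, and we disregard the others. The delays that meet a guard form either an open interval, or a single point at which an active clock is an integer.

\para{Correctness}
A word is \emph{transparent} if phases are repeated only while they are tracked: whenever $\fr(t_i)=\fr(t_j)$ for some $j<i$, we have $\fr(t_i)\in\Phi_{i-1}$. Words in general position are transparent, since there a repeated phase means $t_i=t_{i-1}$.

\begin{lemma}\label{lem:reglue}
Let $w$ be a finite transparent word, $\rho$ a run on $w$ of any one-clock automaton $\A$ over $\Plant$, and $\ell$ a location of $\C$ occupied after $w$. Then there is a word $w'$ with $\tr(w')=\tr(w)$ on which
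\begin{itemize}
\item $\A$ has a run with the same transitions as $\rho$, and
\item $\C$ has a run ending in $\ell$, under the commands that $\Hull$ issued on $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu_i$ be the valuation of $\Plant$, and $u_i$ the clock value in $\rho$, after step $i$ on $w$. We use region equivalence on triples $(\nu,u,v)$, never replacing $u$ by $\top$. Say that $(\ell,v)$ is \emph{realised at step $i$} if some word of length $i$ has the required properties with respect to $\ell$ and the first $i$ steps of $w$ and $\rho$, and leads to a triple equivalent to $(\nu_i,u_i,v)$. By bisimulation, the successors in $S_i^-$ of a configuration realised at step $i-1$ are realised at step $i$. Say that $(\ell,v)$ is \emph{exceptional at step $i$} if
\[
v\ne\top\quad\text{and}\quad\fr(v)=\fr(u_i)\notin Z_i.
\]
If $(\ell,v)\in S_i$ is exceptional then, by Lemma~\ref{lem:shape}(1), $(\ell,v+\eta)$ is a non-exceptional element of $S_i$ for all small $\eta>0$. It therefore suffices to prove that \emph{every element of $S_i$ is realised or exceptional}. This is clear for $i=0$. Let $i>0$.

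\emph{Successors.} Let $(\ell',v')\in S_i^-$ be a successor of $(\ell,v)\in S_{i-1}$. We may assume that $(\ell,v)$ is exceptional. Write $u_{i-1}=t_{i-1}-t_j$. Then $\fr(t_j)\notin\Phi_{i-1}$, so transparency gives $\fr(t_i)\ne\fr(t_j)$, and Lemma~\ref{lem:shape}(2) gives $\fr(t_j)\notin\Phi_i$. In other words,
\begin{equation}\label{eq:untracked}
\fr(v+\tau_i)=\fr(u_{i-1}+\tau_i)\notin Z_i.
\end{equation}
In particular $v+\tau_i$ is not an integer. For small $\eta>0$, the configuration $(\ell,v+\eta)$ is realised and can take the same transition as $(\ell,v)$. So its successor $(\ell',v'')$ is realised. There are three cases.
\begin{itemize}
\item If $\C$ resets its clock, or $v+\tau_i>m$, then $v''=v'$.
\item Otherwise $v'=v+\tau_i$ and $v''=v'+\eta$. If $\A$ resets its clock, then $u_i=0$. As $\fr(v')\notin F_i$ by~\eqref{eq:untracked}, the triples $(\nu_i,0,v')$ and $(\nu_i,0,v'')$ are equivalent for small $\eta$. So $(\ell',v')$ is realised.
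\item If $\A$ does not reset its clock either, then $(\ell',v')$ is exceptional by~\eqref{eq:untracked}.
\end{itemize}

\emph{Filling.} Let $(\ell,v)\in S_i\setminus S_i^-$ be non-exceptional. Since $\fr(v)\notin Z_i$, we have $\fr(v)\ne\fr(u_i)$. The cell of $v$ contains at most one number with fractional part $\fr(u_i)$, and the slice at $\ell$ has elements on both sides of $v$. Choose such an element $v'$ so that the closed interval between $v$ and $v'$ avoids that number. Then $(\ell,v')\in S_i^-$ is non-exceptional, hence realised. The triples $(\nu_i,u_i,v)$ and $(\nu_i,u_i,v')$ are equivalent, so $(\ell,v)$ is realised too.
\end{proof}

\para{Producing transparent words}
We have two ways of meeting the assumption of Lemma~\ref{lem:reglue}. The first is available to a player who chooses the timestamps.

\begin{lemma}\label{lem:online}
Every path of $\Hull$ from its initial location is followed by a transparent word. Its $i$th timestamp can be computed from the earlier transitions and the $i$th guard.
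\end{lemma}

\begin{proof}
If the guard allows a single delay, that delay leads to a tracked phase. Otherwise it allows an open interval of delays, and we pick a rational one leading to a phase not used before.
\end{proof}

\begin{lemma}\label{lem:open}
If $\A$ is semi-open, the conclusion of Lemma~\ref{lem:reglue} holds for every finite word $w$.
\end{lemma}

\begin{proof}
We perturb $w$ into a transparent word, preserving the transitions of $\rho$ and of $\Hull$, and hence the trace and the commands. Let $e(0)=0$. If $\fr(t_i)\in\Phi_{i-1}$, let $e(i)=e(j)$ for the largest $j<i$ with the same phase. Otherwise let $e(i)=i$. Among positions with a given phase, $e$ is nondecreasing. Put
\[
t_i'=t_i+\varepsilon\, e(i),
\]
where $\varepsilon$ is a small rational, positive if $\A$ is right-open and negative otherwise.

For $j<i$, a non-integer difference $t_i-t_j$ stays in its open unit interval. An integer difference is unchanged or moves slightly in the direction of $\varepsilon$. Zero delays are unchanged. So the result is a timed word, and all guards along $\rho$ still hold.

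An active clock tested at step $i$ was reset at the last position $j<i$ with its phase. If $t_i-t_j$ is an integer, then $e(i)=e(j)$. By induction, $\Hull$ therefore takes the same transitions on both words.

Finally, suppose that $t_i'-t_j'$ is an integer for some $j<i$. As $\varepsilon$ is small, $e(i)=e(j)<i$, so $\fr(t_i)\in\Phi_{i-1}$. The active clock of this phase has the same integer value at step $i$ on both words. Hence the phase of $t_i'$ is tracked in the perturbed word.
\end{proof}

\section{Separation and determinisation}\label{sec:sep}

We begin with finite words, where no commands are needed.

\begin{theorem}\label{thm:finite}
Let $\B$ be a one-clock automaton on finite words, with $n$ locations, over a plant with $k$ clocks. Let $m\ge1$ bound their constants. One can construct a DTA with $(k+1)(2nm+1)$ clocks whose language $D$ contains $\Lang(\B)$ and has the following properties, for every one-clock automaton $\A$ with $\Lang(\A)\cap\Lang(\B)=\emptyset$:
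\begin{enumerate}
\item $D\cap\Lang(\A)$ contains no word in general position;
\item $D\cap\Lang(\A)=\emptyset$ if $\A$ is semi-open.
\end{enumerate}
In particular, two NTA$_1$ languages of finite words, one of them semi-open, are separable by a DTA if and only if they are disjoint.
\end{theorem}

\begin{proof}
Take the hull automaton of $\B$, and accept when an accepting location is occupied. If a word violated item~1 or item~2, then Lemma~\ref{lem:reglue} or Lemma~\ref{lem:open} would yield a word accepted by both $\A$ and $\B$. The last statement is symmetric because DTA can be complemented.
\end{proof}

\begin{example}
Semi-openness cannot be dropped. For $\sigma\in\{a,b\}$, let $L_\sigma$ contain the words whose last letter comes exactly one time unit after a letter $\sigma$ that has a positive delay. These are disjoint NTA$_1$ languages. After reading $(ab)^{d+1}$ at distinct times in $(0,1)$, a DTA with $d$ clocks has a factor $ab$ at which no clock was last reset. It cannot tell a final letter one unit after this $a$ from one placed one unit after this $b$.
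\end{example}

\begin{theorem}\label{thm:infinite}
Let $(L_1,L_2)$ be an admissible pair with $L_1$ persistent. One can construct:
\begin{enumerate}
\item a DTA that accepts all of $L_1$ and no word of $L_2$ in general position;
\item a DTA that separates $L_1$ from $L_2$, if one of them is semi-open;
\item a DTA that recognises $L_1$, if $L_2$ is the complement of $L_1$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. Write $L_1=\bigcup_h(\tr^{-1}(R_h)\cap\Lang(\C_h))$. Let $\B_h$ be the product one-clock B\"uchi automaton for $L_2\cap\tr^{-1}(R_h)$. It is semi-open if $L_2$ is. Let $N$ exceed the number of nodes in the region graph of $\Plant\times\C_h\times\B_h$, for every $h$. Then:
\begin{quote}
$(\ast)$ No finite word has runs of $\C_h$ and $\B_h$ such that $\B_h$ makes $N$ accepting visits during a stretch in which $\C_h$ stays in accepting locations.
\end{quote}
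Indeed, two of these visits would occur at the same node of the region graph. Repeating the cycle between them would give a word in $\Lang(\C_h)\cap\Lang(\B_h)\subseteq L_1\cap L_2$.

\para{The construction}
Let $\C$ be the disjoint union of the following automata, two for each $h$. A command specifies which of them are \emph{restarted} in the current step.
\begin{description}
\item[Survival copy.] This is $\C_h$ together with marked duplicates of its accepting locations. Without a restart, runs keep their marking, and a marked run blocks if it would leave the accepting locations. At a restart, marked runs block, and an unmarked run entering an accepting location may become marked. The copy is restarted when none of its marked locations is occupied.
\item[Counting copy.] This is $\B_h$ with a counter of accepting visits, initially zero and capped at $N$. A restart sets the counter to zero. The copy is restarted when one of its locations with counter $N$ is occupied.
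\end{description}
Let $\Hull$ be the hull automaton of $\C$. We define two languages by $\omega$-regular conditions on its run:
\begin{align*}
D_1&:\ \text{for some $h$ with $\tr(w)\in R_h$, survival copy $h$ is restarted finitely often;}\\
D_2&:\ \text{for all $h$ with $\tr(w)\in R_h$, counting copy $h$ is restarted infinitely often.}
\end{align*}
Both are DTA languages, by a product of $\Hull$ with a deterministic parity automaton.

\begin{lemma}\label{lem:two}
We have $L_1\subseteq D_1$ and $L_2\subseteq D_2$. Neither $D_1\cap L_2$ nor $D_2\cap L_1$ contains a transparent word. The former is empty if $L_2$ is semi-open, and the latter if $L_1$ is.
\end{lemma}

\begin{proof}
Let $w\in L_1$, with $\tr(w)\in R_h$ and a run of $\C_h$ that stays in accepting locations from step $s$ on. If survival copy $h$ is restarted at some step after $s$, this run can become marked there and then survives forever. So there is no further restart, and $w\in D_1$. Let $w\in L_2$ with $\tr(w)\in R_h$. If counting copy $h$ were restarted only finitely often, an accepting run of $\B_h$ would afterwards bring its counter to $N$ and cause another restart. So $w\in D_2$.

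Suppose that $w\in D_1\cap L_2$, and that $w$ is transparent or $L_2$ is semi-open. Take $h$ as in the definition of $D_1$, and an accepting run $\rho$ of $\B_h$ on $w$. Let $s$ be the last restart of survival copy $h$; there is one, as the first step is a restart. From then on a marked location is always occupied. Apply Lemma~\ref{lem:reglue} or Lemma~\ref{lem:open} to such a location, for a prefix on which $\rho$ makes $N$ accepting visits after $s$. The resulting run of $\C$ is marked from step $s$ on. This contradicts $(\ast)$.

Suppose that $w\in D_2\cap L_1$, and that $w$ is transparent or $L_1$ is semi-open. Take $h$ with $\tr(w)\in R_h$ and a run $\rho$ of $\C_h$ that stays in accepting locations from step $s$ on. Counting copy $h$ is restarted after $s$, and at some later step a location with counter $N$ is occupied. Applying Lemma~\ref{lem:reglue} or Lemma~\ref{lem:open} at that step again contradicts $(\ast)$.
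\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
For item~1 take $D_1$. For item~2 take $D_1$ or the complement of $D_2$. For item~3, suppose that some word lies in $D_1\cap D_2$. By Lemma~\ref{lem:online}, so does a transparent word with the same path in $\Hull$. By Lemma~\ref{lem:two}, this word is in neither $L_1$ nor $L_2$, which is impossible. Hence $D_1$ and $D_2$ are disjoint, and so $D_1=L_1$ and $D_2=L_2$.
\end{proof}

\section{Both players are owners}\label{sec:games}

\begin{theorem}\label{thm:games}
Consider two-sided games whose winning sets form an admissible pair.
\begin{enumerate}
\item One can compute either a controller for Monitor that avoids $\WT$, or a strategy for Timer that avoids $\WM$.
\item For complete games, reactive and Church synthesis are decidable for both players. One of the players has a winning strategy, and if Monitor has one, it has a winning controller.
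\item With constants in unary and a fixed number of plant clocks (for instance none), the four problems in item~2 are \textsc{ExpTime}-complete.
\end{enumerate}
\end{theorem}

\para{The finite game}
Let $\Hull$ be as in Section~\ref{sec:sep}, and let $D_{\mathrm T}$ be whichever of $D_1,D_2$ corresponds to $\WT$. We play a finite game on the locations of $\Hull$. Timer picks a letter $a$ and a guard, Monitor picks a letter $b$, and the play follows the transition on $(a,b)$ with this guard. Timer wins if the path satisfies the condition defining $D_{\mathrm T}$. By~\cite{BL69}, one player has a finite-memory winning strategy, and we can compute it.

If this player is Monitor, the product of the strategy with $\Hull$ is a controller. Its plays avoid $D_{\mathrm T}$, which contains $\WT$. If it is Timer, then Timer turns the guards into delays by Lemma~\ref{lem:online}. All resulting plays are transparent and lie in $D_{\mathrm T}$, so they avoid $\WM$ by Lemma~\ref{lem:two}. This proves item~1, and all of item~2 except for Timer's controllers.

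\para{Timer's controllers}
Let the game be complete, so that $\WT=D_{\mathrm T}$. The strategy just described may need ever finer delays. Whether this can be avoided is a question about sampled semantics, studied for automata in~\cite{AKY10}. We answer it by adapting the notion of capacity from population control~\cite{BDGGG19}.

The phases in $\Phi_i$ cut the circle $\mathbb R/\mathbb Z$ into open arcs, the \emph{gaps} at step $i$. We name each gap by the active clock at its starting point. A gap at step $i-1$ \emph{feeds} a gap at step $i$ if they intersect. This relation is determined by the transition of $\Hull$. Each step splits at most one gap in two, and then merges some gaps.

A \emph{reservoir} is a finite or infinite sequence $X_0,X_1,\ldots$, where $X_i$ is a nonempty set of cyclically consecutive gaps at step $i$, and $X_{i-1}$ is the set of gaps feeding $X_i$. Every gap is the last set of a unique finite reservoir. A reservoir \emph{leaks} at step $i$ if a gap in $X_{i-1}$ also feeds a gap outside $X_i$. Its total length decreases at a leak and is unchanged at other steps. A path of $\Hull$ is \emph{stable} if none of its reservoirs leaks infinitely often. The unstable paths are recognised by a B\"uchi automaton with $O(K^2)$ states, which guesses the reservoir.

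\begin{lemma}\label{lem:stable}
Timer has a winning controller if and only if Timer can force, in the finite game, a stable path that satisfies the condition defining $D_{\mathrm T}$.
\end{lemma}

\begin{proof}
\fbox{$\Rightarrow$} The delays of a controller are multiples of some $1/q$, and so are the lengths of all gaps. Each leak loses at least $1/q$, so all its plays have stable paths.

\fbox{$\Leftarrow$} The objective is $\omega$-regular, so Timer achieves it with finite memory. Let $B$ be the number of triples consisting of a memory state, a location and a set of gaps. In a play that follows this strategy, no finite reservoir has more than $B$ leaks. Otherwise two leaks would end in the same triple, and by repeating its moves between them Monitor would produce an unstable path.

We realise the strategy with multiples of $\delta=2^{-(B+1)}$. For a long step, Timer plays the delay $m+1$. If the guard allows a single delay, Timer plays it. Otherwise the guard asks for a new phase inside a given gap, and Timer picks a multiple of $\delta$ nearest to the midpoint. This is possible if the gap has length at least $2\delta$.

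Suppose that the play has been realised up to step $i$, and consider the reservoir ending in a given gap. In units of $\delta$, its initial length is $2^{B+1}$. A leak removes one of the two nearly equal parts of a single gap, so a length $x$ drops to no less than $\lfloor x/2\rfloor$. After at most $B$ leaks, at least two units remain. Hence the next step can be realised too.

This strategy uses finitely many delays. It needs to remember only the memory state, the location and the values of the active clocks, which range over a finite set. It is thus a controller, and its plays lie in $D_{\mathrm T}=\WT$.
\end{proof}

Lemma~\ref{lem:stable} reduces the remaining problem to a finite $\omega$-regular game, which completes item~2.

\para{Complexity}
Under the assumptions of item~3, the numbers $N$ and $K$ are polynomial and $\Hull$ has exponential size. The condition defining $D_1$, the complement of the one defining $D_2$, and instability are recognised by B\"uchi automata with polynomially many states. Determinisation gives parity automata of exponential size with polynomially many priorities~\cite{Pit07}. Both finite games thus become Streett games of exponential size with polynomially many pairs, which can be solved in exponential time~\cite{PP06}.

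Hardness needs no clocks. We reduce from acceptance by alternating linear-space Turing machines~\cite{CKS81}, assuming that every computation reaches a halting configuration and then repeats it. Timer writes successive configurations, one symbol per round. After each configuration both players give a bit: Timer's resolves an existential choice and Monitor's a universal one. Monitor may object to the symbol just written. The first objection decides the play, which Timer wins exactly if the symbol agrees with the input or with the local rule applied to the previous configuration. If, before that, an accepting state is written without objection, Timer wins. If neither happens, Monitor wins.

Both winning sets have co-B\"uchi and B\"uchi automata of polynomial size, which guess the tape cell of the objection and keep track of its neighbourhood. If the machine accepts, Timer wins by playing honestly. Otherwise Monitor wins by following a rejecting strategy and objecting to the first wrong symbol. Both strategies have finite memory, and Timer may use zero delays. This concludes the proof of Theorem~\ref{thm:games}.

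\section{Neither winning set is persistent}\label{sec:counter}

\begin{theorem}\label{thm:counter}
There is a complete two-sided game, with both winning sets given by right-open B\"uchi NTA$_1$, in which Monitor has a winning strategy but no winning controller.
\end{theorem}

If $\WM$ were a DTA language, the finite game on its regions would give Monitor a controller. So items~2 and~3 of Theorem~\ref{thm:infinite} also fail without persistence.

\para{The idea of the example}
We encode a sequence of points of a linear order, in the spirit of parity conditions with infinitely many priorities~\cite{GW06}. Its upper limit is approached from below, approached from above, or attained infinitely often, and one clock suffices to certify each case. In the last case Monitor must alternate its answers at the limit point. As it cannot know which point this will be, it has to remember all of them.

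\para{The timed game}
Let $\mathrm T=\{a,\star,\#\}$ and $\mathrm M=\{0,1\}$. A play is \emph{well-formed} if Timer's letters form an infinite sequence of \emph{blocks} from $a^*\,{\star}\,a^*\,\#$. Let $s_n$ be the position of the star in block $n$. For a position $p$ in block $n$, let $\nxt(p)$ be the first position of block $n+1$ with timestamp at least $t_p+1$, or the last position of that block if there is none. This map is monotone.

A \emph{track} is a sequence of positions $p_n,p_{n+1},\ldots$, starting in some block $n$, with $p_{j+1}=\nxt(p_j)$. Tracks never cross, and two tracks that meet coincide afterwards. A track \emph{touches} in block $j$ if $p_j=s_j$. It is \emph{tight} if $p_j\ge s_j$ throughout and it touches infinitely often. Any two tight tracks eventually coincide, since they meet when the right one touches. The \emph{bit} of a touch is Monitor's answer to that star.

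Let $\WT$ consist of the well-formed plays with a tight track on which infinitely many pairs of consecutive touches have equal bits. Let $\WM$ be its complement.

\begin{lemma}
Both $\WT$ and $\WM$ are recognised by right-open B\"uchi NTA$_1$.
\end{lemma}

\begin{proof}
An automaton follows a track by resetting its clock at each $p_j$ and using the guards $x<1$ and $x\ge1$. Its control records whether the track comes before, at or after each star. This gives an automaton for $\WT$.

Let $\pi^n$ be the track starting at $s_n$. We claim that a well-formed play has no tight track exactly if there are blocks $n_1<n_2<\cdots$ that satisfy one of the following conditions for all $i$:
\begin{description}
\item[Rising:] $\pi^{n_i}_j\ge s_j$ for $n_i\le j<n_{i+1}$, and $\pi^{n_i}_j<s_j$ for $j=n_{i+1}$.
\item[Falling:] $\pi^{n_i}_j>s_j$ for $n_i<j\le n_{i+1}$.
\end{description}
Suppose that there is no tight track. Call $n$ a \emph{peak} if $\pi^n_j\ge s_j$ for all $j\ge n$. If there are finitely many peaks, we obtain a rising sequence by starting after the last one. Otherwise, the track of each peak has a last touch, after which it stays strictly to the right of all stars. The blocks of these last touches form a falling sequence.

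Conversely, let $p$ be tight. For large $i$ the track $\pi^{n_i}$ is never to the right of $p$. Take a late touch $j$ of $p$. For a falling sequence with $n_i<j\le n_{i+1}$, we get $\pi^{n_i}_j\le p_j=s_j$, a contradiction. For a rising sequence with $n_i\le j<n_{i+1}$, we get $\pi^{n_i}_j=p_j$. So $\pi^{n_i}$ follows $p$ from then on and never falls to the left of a star, again a contradiction.

Hence $\WM$ consists of the plays that are not well-formed, have a rising or falling sequence, or have a tight track with alternating bits. Each of these conditions is checked by following at most one track at a time.
\end{proof}

\para{Monitor's strategy}
Monitor attaches bits to positions. A position $p'$ inherits the bit of the rightmost position $p$ that has a bit and satisfies $\nxt(p)=p'$, if there is one. At a star, Monitor plays the opposite of the inherited bit, or $0$ if there is none, and attaches its answer to the star instead. This depends only on the history.

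Let $p$ be a tight track. Only the finitely many stars that precede its first block can start a track lying strictly to its right, and each such track merges into $p$ at most once. From some touch on, $p$ therefore always carries the bit of its latest touch. The bits then alternate, and Monitor wins.

\para{No controller wins}
Fix a controller with $d$ clocks. We divide each unit interval into $d+3$ \emph{windows}. The time in block $n\ge1$, window $u$, at \emph{offset} $o\in[0,1)$ is
\[
n+\frac{u+o}{d+3}.
\]
In block $n$, Timer plays one letter $a$ in each window $1,\ldots,d+1$, at offset $1-2^{-2n}$, and plays $\#$ in window $d+2$ at offset $0$. When the block begins, there is a window $u_n\in\{1,\ldots,d+1\}$ such that no clock of the controller was last reset in window $u_n$ of any block. Timer plays the star in the least such window, either \emph{early}, at offset $0$, or \emph{late}, at offset $1-2^{-(2n-1)}$. Either way it precedes the letter $a$ of that window.

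By induction, the transitions of the controller, and hence the windows $u_n$, do not depend on the choices between early and late. Indeed, a guard compares the difference of two timestamps with integers. If they lie in different windows, the outcome depends only on their blocks and windows. The timestamps of the letters $\#$ are fixed. A letter $a$ has a larger offset than every earlier letter in its window. Finally, a star is never compared with an earlier letter in its window, by the choice of $u_n$.

Let $u$ be the largest window with $u_n=u$ infinitely often, and let $b$ be a bit with which the controller answers infinitely many stars in window $u$. Make exactly those stars late. Consider the track from the letter $a$ in window $u$ of a block after which $u_n\le u$ always holds. It stays in window $u$, touches every later late star, and is to the right of every other star. So it is tight and all its touches have bit $b$. The play lies in $\WT$, which proves Theorem~\ref{thm:counter}.

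\section{Conclusion}

One-clock synthesis becomes decidable when the winning set and its complement are both specified, provided that one of them is persistent. The reason is that a second one-clock automaton cannot distinguish a set of clock values from its convex hull, unless the input returns exactly to a phase that is no longer tracked.

Two questions remain. The first is exact deterministic separability of two NTA$_1$ languages of finite words, neither of them semi-open. By Theorem~\ref{thm:finite}, every obstruction involves timestamps at an integer distance. The second is whether complete two-sided games with two arbitrary one-clock B\"uchi conditions are decidable. By Theorem~\ref{thm:counter}, an algorithm for them can rely neither on determinisation nor on controllers for Monitor.

\end{document}
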